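\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\rd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Necessary and sufficient condition for inadmissibility of Moran's single-split test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1$ and $X_2$ be independent with positive densities $f_1(\cdot-\theta)$ and $f_2(\cdot-\theta)$. Moran's test of $\theta=0$ against $\theta\neq0$ lets $X_1$ choose the direction of a one-sided test based on $X_2$. Under a mild regularity condition, we prove that this test is inadmissible if and only if its rejection zone contains a \textit{free set}: a set of positive measure whose probability is at most a constant multiple of the type II error, uniformly in $\theta$. For unimodal densities this is an explicit condition on the tails. When it holds, we construct a test of the same size with larger power at every alternative. The criterion covers the Cauchy, Student and logistic models, which lie outside the sufficient condition of Jacobovic (2021). It also shows that that condition is not sufficient as stated: Moran's test can be admissible even when $X_2$ is Gaussian. In dimension $d\geq2$, we extend inadmissibility from Gaussian data to all smooth, positive, spherically symmetric unimodal densities, with no condition on the tails.
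\end{abstract}

\section{Introduction}
Consider a sample which is split in two, and let $X_1$ and $X_2$ be location statistics of the two parts. They are independent, and $X_i$ has density $f_i(\cdot-\theta)$, where $f_i$ is known and positive on $\R$. Write $F_i$ for the distribution function of $f_i$ and $\bar F_i=1-F_i$. The problem is to test
\[
H:\theta=0\quad\text{vs.}\quad K:\theta\neq0
\]
at level $\alpha\in(0,1)$. Fix $a\in\R$ and put $b_1=F_2^{-1}(1-\alpha)$, $b_2=F_2^{-1}(\alpha)$. Moran's test \cite{Moran} is the indicator $\phi$ of
\[
R=(a,\infty)\times(b_1,\infty)\ \cup\ (-\infty,a)\times(-\infty,b_2).
\]

Jacobovic \cite{J} asked when $\phi$ is inadmissible. The main result there (Condition 1 and Theorem 3)\footnote{All statements and numbers quoted from \cite{J} are those of the arXiv version of March 2021.} asserts inadmissibility if $f_1,f_2$ are bounded and continuous and, for every $\theta\neq0$,
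\begin{equation}\label{eq:J}
\frac{f_2(y-\theta)}{f_2(y)}\ \text{ tends to $\infty$ as $\theta y\to\infty$ and to a finite limit as $\theta y\to-\infty$.}
\end{equation}
This requires both tails of $f_2$ to be lighter than every exponential.

Here we give a condition which is both necessary and sufficient, for light and heavy tails alike. Call the left tail of $F_i$ \textit{slow} if $\sup_xF_i(x+\delta)/F_i(x)<\infty$ for some, equivalently every, $\delta>0$. Call its right tail slow if $\sup_x\bar F_i(x-\delta)/\bar F_i(x)<\infty$. A tail which is not slow is \textit{fast}. Our regularity assumption is the following.

\begin{condition}\label{c:reg}
At least one of the following holds.
\begin{description}
\item[(a)] At least one of the four tails of $F_1$ and $F_2$ is fast.
\item[(b)] $f_1$ and $f_2$ are bounded and continuous. If $\alpha\leq1/2$, then $f_2$ has a second-order Taylor expansion at $b_1$ and at $b_2$. If $\alpha>1/2$, then $f_1$ has one at $a$.
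\end{description}
\end{condition}
Part (a) involves no smoothness, and it holds for every pair which satisfies \eqref{eq:J}. Part (b) holds for every pair of bounded twice differentiable densities. The condition which decides admissibility is the next one.

\begin{condition}\label{c:tail}
For some $\delta>0$, at least one of the quantities
\[
\limsup_{\theta\to\infty}\frac{F_1(a+\delta-\theta)F_2(b_1+\delta-\theta)}{F_1(a-\theta)+F_2(b_1-\theta)},\qquad
\limsup_{\theta\to-\infty}\frac{\bar F_1(a-\delta-\theta)\bar F_2(b_2-\delta-\theta)}{\bar F_1(a-\theta)+\bar F_2(b_2-\theta)}
\]
is finite.
\end{condition}

Our main result is Theorem \ref{t:main}. Under Condition \ref{c:reg}, it says that $\phi$ is inadmissible if and only if $R$ contains a free set (Definition \ref{d:free}). Condition \ref{c:tail} always produces a free set, and it is necessary for one when the densities have monotone tails. The theorem improves on \cite{J} in three respects.
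\begin{enumerate}
\item It removes the restriction to light tails. For instance, if $f_1=f_2$ is any positive, bounded, twice differentiable density and $\alpha\neq1/2$, then $\phi$ is inadmissible for every $a$.
\item It identifies the admissible cases, and some of them satisfy \eqref{eq:J}. There is a continuous unimodal $f_1$ such that, with $f_2$ standard normal, $\phi$ is admissible for all $a$ and $\alpha$. So Theorem 3 of \cite{J} needs an additional hypothesis, and the weakest possible one is the existence of a free set.
\item Its proof constructs a test with strictly larger power at every $\theta\neq0$. How to find a better test was left open in Section 7 of \cite{J}.
\end{enumerate}
We also show that a Lipschitz first derivative cannot replace the Taylor expansion in Condition \ref{c:reg}(b). Finally, the construction applies to the multi-dimensional test, whose non-Gaussian case was left open in Section 6 of \cite{J}.

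Section \ref{s:prel} fixes notation and Section \ref{s:free} studies free sets. Section \ref{s:con} constructs the dominating tests. Section \ref{s:one} contains the main theorem and the admissible examples. Section \ref{s:multi} treats dimension $d\geq2$, and Section \ref{s:disc} describes what remains open.

\subsection{Related literature}
Single-split tests go back to Moran \cite{Moran} and Cox \cite{Cox}. Fithian, Sun and Taylor \cite[Theorem 9]{FST} proved that selective tests based on data splitting are typically inadmissible in exponential families. Goeman and Solari \cite{GS} obtained related results in multiple testing. For multi-dimensional Gaussian data, DiCiccio \cite{D} studied the power of Moran's test, and \cite[Theorem 4]{J} derives its inadmissibility from convexity of likelihood ratios. Jacobovic and Kella \cite{JK} then showed that this convexity holds only in the Gaussian location family.

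Our admissibility proofs use two classical ideas. One is to compare tests at distant alternatives, as Birnbaum \cite{B} and Stein \cite{S} did in exponential families. The other is the Neyman--Pearson argument for locally best unbiased tests (see \cite{LR}). The role of distant and local alternatives in limits of Bayes tests is described in general by Brown and Marden \cite{BM}.

Our inadmissibility proofs use no complete class theorem. The step of switching the direction of the test on a strip of values of $X_1$ is taken from the proof of \cite[Theorem 3]{J}. Lemmas \ref{l:slide} and \ref{l:mode} adapt two standard devices from elliptic equations, namely touching by a barrier and De Giorgi--Stampacchia truncation.

\section{Preliminaries}\label{s:prel}
Let $P_\theta$ and $\E_\theta$ refer to $X=(X_1,X_2)$. Points of the sample space are written $(x,y)$, and $A$ is the complement of $R$. For a test $\psi$, that is, a Borel function with values in $[0,1]$, let $\beta_\psi(\theta)=\E_\theta\psi(X)$. Put $\gamma(\theta)=P_\theta(A)>0$. All these functions are continuous, because translation is continuous in $L^1$.

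\begin{definition}
A test $\psi$ \textit{dominates} $\phi$ if $\beta_\psi(0)\leq\alpha$ and $\beta_\psi(\theta)\geq\beta_\phi(\theta)$ for all $\theta\neq0$, with strict inequality for some $\theta\neq0$. It \textit{strictly dominates} $\phi$ if the inequality is strict for all $\theta\neq0$. The test $\phi$ is \textit{inadmissible} if some test dominates it.
\end{definition}
A dominating test has size exactly $\alpha$ by continuity, and its power tends to one as $|\theta|\to\infty$ because that of $\phi$ does. Hence it is regular in the sense of \cite{J}. So for $\phi$, admissibility coincides with the regular admissibility studied there.

\begin{definition}
A \textit{modification} is a bounded Borel function $h$ with $h\geq0$ on $A$ and $h\leq0$ on $R$. Its \textit{gain} is the function $\theta\mapsto\E_\theta h(X)$.
\end{definition}
Gains form a convex cone. If the gain of $h$ is zero at $\theta=0$ and positive elsewhere, then $\phi+h/\sup|h|$ is a test which strictly dominates $\phi$. All our dominating tests have this form.

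The reflection $(x,y,\theta)\mapsto(-x,-y,-\theta)$ gives a problem of the same type, with $(a,b_1,b_2)$ replaced by $(-a,-b_2,-b_1)$ and with left and right tails interchanged.

A \textit{weight} is a bounded nonnegative Borel function $k$. We write
\[
\av{k}_i(\theta)=\int k(x)f_i(x-\theta)\,\rd x,
\]
and call $k$ \textit{normalized} (for $f_i$) if $\av k_i(0)=1$. A \textit{smooth weight} has bounded derivatives of all orders. In that case $\av k_i$ is smooth and $\av k_i'=\av{k'}_i$.

Fix a smooth radial probability density $\rho$ on $\R^d$ which is positive exactly on the open unit ball, and let $\rho_r(s)=r^{-d}\rho(s/r)$. Unless stated otherwise, $d=1$. The letters $c,C$ denote positive constants which may change from line to line, and
\[
m(\theta)=\min\{|\theta|^2,1\}.
\]
For every nonzero nonnegative $g\in L^1\cap L^2(\R^d)$,
\begin{equation}\label{eq:L2}
\int g(x)\{g(x)-g(x-\theta)\}\,\rd x=\tfrac12\|g-g(\cdot-\theta)\|_2^2\geq c\,m(\theta).
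\end{equation}
Indeed, $|\hat g|$ is bounded below on some ball $|\xi|\leq r$. By Plancherel's identity the middle term is therefore at least $c\int_{|\xi|\leq r}\{1-\cos(\theta\cdot\xi)\}\,\rd\xi$.

Finally, for $r\geq0$ define
\[
\tau_r(\theta)=\begin{cases}F_1(a-r-\theta)+F_2(b_1-r-\theta),&\theta\geq0,\\
\bar F_1(a+r-\theta)+\bar F_2(b_2+r-\theta),&\theta<0,\end{cases}
\]
and let $\tau=\tau_0$. These functions are bounded away from zero on bounded sets.

\begin{lemma}\label{l:far}
We have $c\tau\leq\gamma\leq\tau$. Moreover, for each $r>0$ there are smooth nonnegative gains $J_1,J_2,\ldots$ such that:
\begin{enumerate}
\item $J_n$ and each of its derivatives tend to zero uniformly on bounded sets as $n\to\infty$.
\item For each $n$, $J_n(\theta)\geq\tau_{2r}(\theta)/2$ for all sufficiently large $|\theta|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let
\[
B_n=\big(\{x>a+r,\,y<b_1-r\}\cup\{x<a-r,\,y>b_2+r\}\big)\setminus[-n,n]^2.
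\]
The function $\int\rho_r(s)\one_{B_n}(x+s,y+s)\,\rd s$ vanishes on $R$. It is therefore a modification, with gain $J_n(\theta)=\int\rho_r(s-\theta)P_s(B_n)\,\rd s$. Property 1 follows by differentiating $\rho_r$, since $P_s(B_n)\to0$.

For large $N$, the set $B_n$ contains the disjoint sets $\{x>N,\,y<b_1-r\}$ and $\{x<a-r,\,y>N\}$. Since $P_\theta(X_i>N)\geq1/2$ for large $\theta$, independence gives property 2 as $\theta\to\infty$. Reflection gives it as $\theta\to-\infty$.

The same two sets with $r=0$ show that $\gamma\geq\tau/2$ for large $|\theta|$, and hence $\gamma\geq c\tau$ everywhere. The inequality $\gamma\leq\tau$ is a union bound.
\end{proof}

\section{Free sets and distant alternatives}\label{s:free}
A test which improves on $\phi$ must give up part of $R$. The next definition describes the parts for which the resulting loss can be recovered at distant alternatives.

\begin{definition}\label{d:free}
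A Borel set $E\subseteq R$ is \textit{free} if it has positive Lebesgue measure and
\[
\sup_{\theta\in\R}P_\theta(E)/\gamma(\theta)<\infty.
\]
\end{definition}
By Lemma \ref{l:far}, $\gamma$ may be replaced by $\tau$ in this definition.

\begin{theorem}\label{t:free}
Let $f_1,f_2$ be arbitrary positive densities.
\begin{enumerate}
\item If there is no free set, then $\phi$ is admissible.
\item If there is a free set, then there are a smooth gain $W$ and $T\geq1$ such that $W(0)=-1$ and $W(\theta)>0$ for $|\theta|\geq T$.
\item Condition \ref{c:tail} implies that there is a free set. The converse holds if each $f_i$ is monotone near $-\infty$ and near $+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Suppose that $\psi$ dominates $\phi$. If $\psi=1$ a.e.\ on $R$, then the size constraint forces $\psi=\phi$ a.e., which is impossible. So $E=R\cap\{\psi\leq1-\epsilon\}$ has positive measure for some $\epsilon>0$. Since $\epsilon P_\theta(E)\leq1-\beta_\psi(\theta)\leq\gamma(\theta)$, the set $E$ is free.

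2. Subsets of positive measure of a free set are free. After reflecting if necessary, we may therefore take a free set $E\subseteq[a+6r,\infty)\times[b_1+6r,\infty)$ with $r>0$. The function
\[
w(x,y)=\int\rho_r(s-3r)\one_E(x+s,y+s)\,\rd s
\]
vanishes outside $\{x>a+2r,\,y>b_1+2r\}\subseteq R$. Its expectation $\E_\theta w=\int\rho_r(s-3r)P_{\theta+s}(E)\,\rd s$ is smooth and positive. For $\theta\geq0$ it is at most $C\sup_{s\geq2r}\tau(\theta+s)=C\tau_{2r}(\theta)$. For $\theta<0$ it is at most $\bar F_1(a+2r-\theta)\leq\tau_{2r}(\theta)$.

Take $C\geq1$. By Lemma \ref{l:far}, for a sufficiently large $n$ the gain $(2C+1)J_n(\theta)-\E_\theta w$ is negative at zero and positive for large $|\theta|$. A positive multiple of it is $W$.

3. Let $Q=(a,a+\delta)\times(b_1,b_1+\delta)$. For $\theta<0$ we have $P_\theta(Q)\leq\tau(\theta)$. For $\theta\geq0$,
\[
P_\theta(Q)\leq F_1(a+\delta-\theta)F_2(b_1+\delta-\theta)\leq P_\theta(Q)+\tau(\theta).
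\]
Thus $Q$ is free exactly when the first quantity in Condition \ref{c:tail} is finite. Reflection handles the second quantity.

Conversely, let $E$ be free. We may assume that $E$ is a bounded subset of $[a+\delta,\infty)\times[b_1+\delta,\infty)$ for some $\delta>0$. If the densities are monotone near $-\infty$, then they are nondecreasing there. So for large $\theta$,
\[
P_\theta(E)\geq|E|\,f_1(a+\delta-\theta)f_2(b_1+\delta-\theta)\geq|E|\,\delta^{-2}P_\theta(Q),
\]
where $|E|$ is Lebesgue measure. Hence $Q$ is free.
\end{proof}

\section{Construction of dominating tests}\label{s:con}
\subsection{At least one fast tail}
Rejecting far out in a fast tail produces a gain with large curvature at the origin. The following lemma makes this precise without any smoothness assumption.

\begin{lemma}\label{l:slide}
Suppose that the left tail of $F_1$ or of $F_2$ is fast. Then there is a smooth positive function $u$, with $u(0)=1$, which has the following property. For all $T\geq1$ and $\epsilon\in(0,1)$ there are $t\in(0,\epsilon)$ and a nonnegative gain $G$ with
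\[
G(0)=1,\qquad G(\theta)\geq u(\theta)(1-\theta/t)_+^2\quad(|\theta|\leq T).
\]
\end{lemma}
\begin{proof}
Let $F$ be the distribution function with a fast left tail, and let $\delta=\epsilon/2$. Choose $x_0<\min\{a,b_1\}-1$ with
\[
F(x_0+2\delta)/F(x_0+\delta)>(T+1)^2/\delta^2.
\]
The function $s\mapsto F(x_0+s)/s^2$ attains its minimum over $(0,T+1]$ at some $t$. Its values on $[2\delta,T+1]$ exceed its value at $\delta$, so $t<\epsilon$. With $z=x_0+t$, minimality gives
\[
F(z-\theta)\geq F(z)(1-\theta/t)_+^2\qquad(|\theta|\leq T).
\]
If $F=F_2$, use the modification $k(x)\one_{\{y<z\}}/F(z)$, where $k$ is a fixed normalized smooth weight supported in $(a,\infty)$, and put $u=\av k_1$. If $F=F_1$, use $\one_{\{x<z\}}k(y)/F(z)$ with $k$ supported in $(b_2,\infty)$, and put $u=\av k_2$.
\end{proof}

\begin{theorem}\label{t:fast}
If at least one tail is fast and there is a free set, then $\phi$ is strictly dominated.
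\end{theorem}
\begin{proof}
By reflection, assume that a left tail is fast. Take $W$ and $T$ from Theorem \ref{t:free}. Write
\[
(1-z)_+^2=1-2z+\Lambda(z).
\]
Then $\Lambda(z)=z^2$ for $z\leq1$, and $\Lambda(z)\geq z$ for $z\geq1$. Constants below do not depend on the parameter $\epsilon$ of Lemma \ref{l:slide}.

\textit{Case 1: a right tail is also fast.} Lemma \ref{l:slide} and its reflection give $t,t'\in(0,\epsilon)$ and nonnegative gains $G_1,G_2$, equal to one at zero, such that on $[-T,T]$
\[
G_1\geq u\,(1-\theta/t)_+^2,\qquad G_2\geq v\,(1+\theta/t')_+^2.
\]
Here $u,v$ are fixed smooth positive functions with $u(0)=v(0)=1$. For $\lambda\in[0,1]$, the gain $\Gamma=W+\lambda G_1+(1-\lambda)G_2$ is zero at the origin and positive for $|\theta|\geq T$. Put $p=\lambda/t$ and $p'=(1-\lambda)/t'$. On $[-T,T]$,
\[
\Gamma\geq\ell+\lambda u\Lambda(\theta/t)+(1-\lambda)v\Lambda(-\theta/t'),
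\]
where $\ell=W+\lambda u+(1-\lambda)v-2p\theta u+2p'\theta v$. Note that $\ell(0)=0$.

For small $\epsilon$, $\ell'(0)$ is positive when $\lambda=0$ and negative when $\lambda=1$. Choose $\lambda$ so that $\ell'(0)=0$. Then $|p-p'|\leq C$ and $p+p'\geq1/\epsilon$, so $\min\{p,p'\}\geq(1+p+p')/3$ for small $\epsilon$. Taylor's theorem gives $\ell\geq-C(1+p+p')\theta^2$ on $[-T,T]$. Keeping the first $\Lambda$-term for $\theta<0$ and the second for $\theta>0$, we obtain
\[
\Gamma(\theta)\geq(1+p+p')(c/\epsilon-C)\theta^2\qquad(|\theta|\leq T).
\]
For small $\epsilon$ this is positive whenever $\theta\neq0$.

\textit{Case 2: both right tails are slow.} Take normalized smooth weights $\chi,k_+,k_-$ as follows. The weight $\chi$ has compact support in $(-\infty,a)$, $k_+$ is nondecreasing and supported in $(b_2,\infty)$, and $k_-$ is nonincreasing and supported in $(-\infty,b_2)$. The modification $\chi(x)\{k_+(y)-k_-(y)\}$ has the smooth gain
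\[
V_0=\av\chi_1\big(\av{k_+}_2-\av{k_-}_2\big).
\]
It satisfies $V_0(0)=0$, $V_0'(0)>0$ and $V_0>0$ on $(0,\infty)$. Since the right tail of $F_1$ is slow, $V_0\geq-C_0\tau_2$ on $(-\infty,0)$ for some $C_0$.

Apply Lemma \ref{l:far} with $r=1$ and set
\[
V=V_0+(2C_0+1)\{J_n+J_n(0)W\}.
\]
Then $V(0)=0$. On $[0,T]$ we have $V_0\geq c\theta$, while $(V-V_0)'\to0$ uniformly as $n\to\infty$. On $[T,\infty)$ we have $V\geq V_0$. So we can fix $n$ with $V'(0)>0$ and $V>0$ on $(0,\infty)$. By Lemma \ref{l:far} there is $T_1\geq T$ such that $V>0$ on $(-\infty,-T_1]$.

Now take $G$ and $t$ from Lemma \ref{l:slide} for the interval $[-T_1,T_1]$, and define
\[
\Gamma=V+\mu(W+G),\qquad\mu=\frac{V'(0)}{2/t-W'(0)-u'(0)}.
\]
For small $\epsilon$ we have $ct\leq\mu\leq Ct$. Thus $\Gamma$ is a gain which is zero at the origin and positive for $|\theta|\geq T_1$. The function $V+\mu(W+u-2\theta u/t)$ vanishes at zero together with its derivative, and its second derivative is bounded by $C$ on $[-T_1,T_1]$. Hence there are constants $c_1,C_1>0$ with
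\[
\Gamma(\theta)\geq c_1t\Lambda(\theta/t)-C_1\theta^2\qquad(|\theta|\leq T_1).
\]
For $\theta\leq t$ the right side equals $(c_1/t-C_1)\theta^2$. For $t<\theta<c_1/C_1$ it is at least $c_1\theta-C_1\theta^2>0$. On the remaining interval $[c_1/C_1,T_1]$ we have $\Gamma\geq V+\mu W$, and $V$ is bounded away from zero. So for small $\epsilon$, $\Gamma(\theta)>0$ for all $\theta\neq0$.
\end{proof}

\subsection{Four slow tails}
If all four tails are slow, then $\tau_r\geq c_r\tau$ for each $r$. In addition, for every bounded interval $I$,
\begin{equation}\label{eq:slow}
P_\theta(X_i\in I)\leq C_I\tau(\theta),\qquad P_\theta(X\in I^2)=o(\tau(\theta))\quad(|\theta|\to\infty).
\end{equation}
The construction now takes place along the boundary of $R$. We remove rejection probability near a mode of one coordinate, and put it back, just across the boundary, in the tails of that coordinate.

For a function $u$ which is differentiable at zero, write $ju=(u(0),u'(0))$ and
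\[
\|u\|_{[T]}=|u(0)|+|u'(0)|+\sup_{0<|\theta|\leq T}\frac{|u(\theta)-u(0)-u'(0)\theta|}{\theta^2}.
\]
Then $\|uv\|_{[T]}\leq C_T\|u\|_{[T]}\|v\|_{[T]}$. The first lemma shows that an improvement in the limit is enough.

\begin{lemma}\label{l:finish}
Suppose that all four tails are slow. Let $G_\delta$ be gains, and let $S_\delta,S$ be functions, such that:
\begin{description}
\item[(i)] $G_\delta\geq S_\delta$, $G_\delta(0)=S_\delta(0)$, and $G_\delta\geq-C_0\tau$ with $C_0$ independent of $\delta$.
\item[(ii)] $\|S_\delta-S\|_{[T]}\to0$ as $\delta\downarrow0$, for every $T$.
\item[(iii)] $jS=0$ and $\inf_{0<|\theta|\leq T}S(\theta)/\theta^2>0$ for every $T$.
\end{description}
Then $\phi$ is strictly dominated.
\end{lemma}
\begin{proof}
\textit{Step 1: correcting the size and the slope.} Choose normalized smooth compactly supported weights $\chi_\pm$ on $\{\pm(x-a)>0\}$, $k_+$ on $\{y>\max_ib_i\}$ and $k_-$ on $\{y<\min_ib_i\}$. Choose them so that $s_\pm=\av{\chi_\pm}_1'(0)$ and $t_\pm=\av{k_\pm}_2'(0)$ satisfy $s_-<0<s_+$ and $t_-<0<t_+$. A smooth monotone step, cut off sufficiently far away, has the required sign.

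The functions $\chi_+(x)k_-(y)$, $-\chi_+(x)k_+(y)$ and $-\chi_-(x)k_-(y)$ are modifications. Applying $j$ to their gains gives
\[
(1,s_++t_-),\qquad-(1,s_++t_+),\qquad-(1,s_-+t_-).
\]
Since $s_-+t_-<s_++t_-<s_++t_+$, these vectors span $\R^2$ and satisfy a linear relation with positive coefficients. Every $v\in\R^2$ is therefore a combination of them with coefficients in $[0,C|v|]$. By \eqref{eq:slow}, the corresponding smooth gain $Y_v$ satisfies
\[
jY_v=v,\qquad\|Y_v\|_{[T]}\leq C_T|v|,\qquad|Y_v|\leq C|v|\tau,
\]
and $Y_v=o(\tau)$ as $|\theta|\to\infty$.

\textit{Step 2: distant alternatives.} Take $J_n$ from Lemma \ref{l:far} with $r=1$, and let $Z_n=J_n+Y_{-jJ_n}$. Then $jZ_n=0$, $\|Z_n\|_{[1]}\to0$ and $Z_n\geq-C|jJ_n|\tau$. Hence $Z_n\geq-\epsilon_nm\tau$ with $\epsilon_n\to0$. Also, there is $c_0>0$, independent of $n$, such that each $Z_n$ is at least $c_0\tau$ outside a bounded set.

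By (iii), there are $\epsilon,c_1>0$ with $S+\epsilon Z_1\geq2c_1m\tau$ on $\R$. Let $M=(C_0+2)/c_0$, choose $n$ with $M\epsilon_n\leq c_1$, and put $Z=\epsilon Z_1+MZ_n$. Then, for some $T$,
\[
S+Z\geq c_1m\tau\ \text{ on }\R,\qquad Z\geq(C_0+2)\tau\ \text{ for }|\theta|\geq T.
\]

\textit{Step 3: conclusion.} The gain $\Gamma=G_\delta+Z+Y_{-jS_\delta}$ is zero at the origin. Since $jS_\delta\to0$, for small $\delta$ we have $\Gamma\geq\tau$ on $|\theta|\geq T$. On $[-T,T]$,
\[
\Gamma\geq c_1m\tau+\big(S_\delta-S+Y_{-jS_\delta}\big).
\]
The bracket has value and slope zero at the origin, and its norm $\|\cdot\|_{[T]}$ tends to zero. Since $m\tau\geq c\theta^2$ on $[-T,T]$, for small $\delta$ we get $\Gamma(\theta)>0$ for all $\theta\neq0$.
\end{proof}

The next three lemmas provide the weight in the tails, the weight at the mode, and the strips along the boundary.

\begin{lemma}\label{l:tails}
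For $i\in\{1,2\}$ and $N>0$ there are $\eta>0$ and a normalized smooth weight $k$, vanishing on $[-N,N]$, such that $\av k_i\geq1+2\eta m$.
\end{lemma}
\begin{proof}
The function $g=\rho*f_i$ is positive and continuous, and it vanishes at infinity. Fix $0<\epsilon<\min_{|x|\leq N+1}g(x)$. Put $\tilde g=\min\{g,\epsilon\}$ and $k=\rho*(\epsilon-\tilde g)$. Since $g\geq\tilde g$, with equality wherever $\epsilon-\tilde g>0$,
\begin{align*}
\av k_i(\theta)-\av k_i(0)&=\int\{\epsilon-\tilde g(x)\}\{g(x-\theta)-g(x)\}\,\rd x\\
&\geq\int\{\epsilon-\tilde g(x)\}\{\tilde g(x-\theta)-\tilde g(x)\}\,\rd x\geq c\,m(\theta)
\end{align*}
by \eqref{eq:L2}. It remains to normalize $k$.
\end{proof}

\begin{lemma}\label{l:mode}
Let $f$ be a bounded continuous density on $\R^d$ with supremum $M$. Suppose that $M$ is attained in a bounded open set $I$, and that $f<M/2$ on $\partial I$. For all $L\geq1$ and $\eta>0$ there is $t\in(M/2,M)$ such that $\chi=(f-t)_+\one_I$ satisfies
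\begin{equation}\label{eq:mode}
\int z(x)\chi(x)f(x-\theta)\,\rd x\leq\{1+\eta m(\theta)\}\int z(x)\chi(x)f(x)\,\rd x
\end{equation}
for every $\theta\in\R^d$ and every Borel function $z\geq0$ with $\sup|z-1|\leq L|\theta|$.
\end{lemma}
\begin{proof}
Choose $0<r\leq1/(2L)$ such that $f<M/2$ within distance $r$ of $\partial I$. Then choose $t\in(M/2,M)$ with $M-t\leq\eta r^2t$. Wherever $\chi(x)>0$ we have $f(x-\theta)\leq M\leq(1+\eta r^2)f(x)$. This proves \eqref{eq:mode} for $|\theta|>r$.

Let $|\theta|\leq r$. If $\chi(x)>0$, then $x-\theta\in I$, and so
\[
f(x-\theta)-f(x)\leq\chi(x-\theta)-\chi(x).
\]
Put $\Delta=\|\chi(\cdot-\theta)-\chi\|_2$. Writing $z=1+(z-1)$ and using the Cauchy--Schwarz inequality, we get
\[
\int z\chi\{f(\cdot-\theta)-f\}\leq-\tfrac12\Delta^2+L|\theta|\,\|\chi\|_2\Delta\leq\tfrac12L^2|\theta|^2\|\chi\|_2^2.
\]
Since $\chi\leq\eta r^2f$ and $z\geq1/2$, we have $\|\chi\|_2^2\leq2\eta r^2\int z\chi f$. As $Lr\leq1$, \eqref{eq:mode} follows.
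\end{proof}

\begin{lemma}\label{l:strip}
Suppose that $f_i$ is bounded and continuous and has a second-order Taylor expansion at $b$. Let $\sigma_\delta^\pm$ be the normalized multiple of $\rho_\delta(\cdot-b\mp\delta)$. Put $q_\delta^\pm=\av{\sigma_\delta^\pm}_i$ and $q(\theta)=f_i(b-\theta)/f_i(b)$. Then $\|q_\delta^\pm-q\|_{[T]}\to0$ as $\delta\downarrow0$, for every $T$. Moreover, there is $L\geq1$ such that, for all small $\delta$ and all $\theta$,
\[
q_\delta^\pm(\theta)\leq L,\qquad|q_\delta^\pm(\theta)-1|\leq L|\theta|.
\]
\end{lemma}
\begin{proof}
The normalizing integrals tend to $f_i(b)>0$, so we may prove convergence before normalization. Write $f_i(b+z)=P(z)+r(z)$, where $P$ is quadratic and
\[
\xi(s)=\sup_{0<|z|\leq s}|r(z)|/z^2\to0\qquad(s\downarrow0).
\]
The contribution of $P$ is a quadratic in $\theta$ whose coefficients converge to those of $P(-\theta)$. The contribution of $r$ is $r_\delta(\theta)=\int\rho_\delta(z\mp\delta)r(z-\theta)\,\rd z$.

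Differentiating the mollifier gives $|r_\delta^{(l)}(\theta)|\leq C\xi(3\delta)\delta^{2-l}$ for $|\theta|\leq\delta$ and $l=0,1,2$. For $\delta\leq|\theta|\leq s$ we have directly $|r_\delta(\theta)|\leq9\xi(3s)\theta^2$. Hence, when $\delta\leq s$ and $|\theta|\leq s$,
\[
|r_\delta(\theta)-r_\delta(0)-r_\delta'(0)\theta|+|r(-\theta)|\leq C\xi(3s)\theta^2.
\]
Also $jr_\delta\to0$, and $r_\delta(\theta)\to r(-\theta)$ uniformly on $s\leq|\theta|\leq T$. Therefore $\limsup_{\delta\downarrow0}\|r_\delta-r(-\,\cdot)\|_{[T]}\leq C\xi(3s)$, and we let $s\downarrow0$.

The last two bounds follow from this convergence with $T=1$ and from the boundedness of $f_i$.
\end{proof}

\begin{theorem}\label{t:slow}
If all four tails are slow and Condition \ref{c:reg}(b) holds, then $\phi$ is strictly dominated.
\end{theorem}
\begin{proof}
\textit{Case 1: $\alpha\leq1/2$, so that $b_2\leq b_1$.} Apply Lemma \ref{l:strip} to $f_2$ at $b_i$, $i=1,2$. This gives $\sigma^\pm_{i,\delta}$, $q^\pm_{i,\delta}$, $q_i$ and a common $L$. Apply Lemma \ref{l:tails} to $f_1$ with $N>|a|$ to get $k$ and $\eta$. Let $k_+$ and $k_-$ be the parts of $k$ on the positive and negative half-lines.

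We need a compactly supported weight $\chi$ which satisfies \eqref{eq:mode}, with $f=f_1$, for those $z$ in Lemma \ref{l:mode} which are constant on each side of $a$.
\begin{itemize}
\item If $f_1(a)=\sup f_1$, Lemma \ref{l:mode} provides it. A suitable interval $I$ exists because $f_1$ is integrable.
\item If $f_1(a)<\sup f_1$, then for small $r$ the function $\rho_r*f_1$ attains its maximum at a point $x^*$ with $|x^*-a|>r$. The weight $\chi=\rho_r(\cdot-x^*)$ is supported on one side of $a$ and satisfies $\av\chi_1\leq\av\chi_1(0)$, which suffices.
\end{itemize}
Normalize $\chi$, and put $\lambda_1=\int_a^\infty\chi f_1$ and $\lambda_2=1-\lambda_1$. Define
\begin{align*}
h_\delta(x,y)={}&\sum_{i=1}^2\lambda_i\big\{k_+(x)\sigma^-_{i,\delta}(y)+k_-(x)\sigma^+_{i,\delta}(y)\big\}\\
&-\chi(x)\big\{\one_{\{x>a\}}\sigma^+_{1,\delta}(y)+\one_{\{x<a\}}\sigma^-_{2,\delta}(y)\big\}.
\end{align*}
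The first line vanishes on $R$ because $b_2\leq b_1$, and the second vanishes on $A$. So $h_\delta$ is a modification. Its gain $G_\delta$ satisfies $G_\delta\geq-L\av\chi_1\geq-C_0\tau$ by \eqref{eq:slow}.

Apply \eqref{eq:mode} with $z=q^+_{1,\delta}(\theta)$ on $x>a$ and $z=q^-_{2,\delta}(\theta)$ on $x\leq a$. This gives $G_\delta\geq S_\delta$, where
\[
S_\delta=\sum_{i=1}^2\lambda_i\big\{\av{k_+}_1q^-_{i,\delta}+\av{k_-}_1q^+_{i,\delta}\big\}-(1+\eta m)\big(\lambda_1q^+_{1,\delta}+\lambda_2q^-_{2,\delta}\big).
\]
Both $G_\delta$ and $S_\delta$ vanish at zero. By Lemma \ref{l:strip}, $S_\delta$ converges in every norm $\|\cdot\|_{[T]}$ to
\[
S=(\lambda_1q_1+\lambda_2q_2)\big(\av k_1-1-\eta m\big)\geq\eta m\,(\lambda_1q_1+\lambda_2q_2).
\]
The $q_i$ are positive and continuous, and $jS=0$ because $S\geq0=S(0)$. So Lemma \ref{l:finish} applies.

\textit{Case 2: $\alpha>1/2$, so that $b_1<b_2$.} Apply Lemma \ref{l:strip} to $f_1$ at $a$, and Lemma \ref{l:tails} to $f_2$ with $N>\max_i|b_i|$. Split $k=k_++k_-$ as before. Let $y^*$ maximize $\rho*f_2$, and let $\chi$ be the normalized multiple of $\rho(\cdot-y^*)$, so that $\av\chi_2\leq1$. Since $b_1<b_2$, we can write $\chi=\chi_++\chi_-$ with smooth weights supported in $(b_1,\infty)$ and $(-\infty,b_2)$ respectively. Then
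\[
h_\delta(x,y)=\sigma_\delta^+(x)\{k_-(y)-\chi_+(y)\}+\sigma_\delta^-(x)\{k_+(y)-\chi_-(y)\}
\]
is a modification. Its gain $G_\delta$ is at least $-L\av\chi_2\geq-C_0\tau$. It converges in every norm $\|\cdot\|_{[T]}$ to $S=q(\av k_2-\av\chi_2)\geq2\eta mq$, and $S(0)=0$. Lemma \ref{l:finish} applies with $S_\delta=G_\delta$.
\end{proof}

\section{One-dimensional general case}\label{s:one}
\begin{theorem}\label{t:main}
Let $a\in\R$ and $\alpha\in(0,1)$, and let $f_1,f_2$ be positive densities which satisfy Condition \ref{c:reg}. The following are equivalent:
\begin{enumerate}
\item Moran's test $\phi$ is inadmissible.
\item Some test of size $\alpha$ has strictly larger power than $\phi$ at every $\theta\neq0$.
\item $R$ contains a free set.
\end{enumerate}
Condition \ref{c:tail} implies these statements. It is equivalent to them if each $f_i$ is monotone near $-\infty$ and near $+\infty$, and in particular if both densities are unimodal.
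\end{theorem}
\begin{proof}
Clearly 2 implies 1, and 1 implies 3 by Theorem \ref{t:free}. Assume 3. If some tail is fast, then Theorem \ref{t:fast} gives 2. Otherwise Condition \ref{c:reg}(b) holds, and Theorem \ref{t:slow} gives 2. The assertions about Condition \ref{c:tail} follow from part 3 of Theorem \ref{t:free}.
\end{proof}

\begin{corollary}\label{cor}
Under Condition \ref{c:reg}, $\phi$ is strictly dominated in each of the following cases:
\begin{enumerate}
\item At least one of the four tails is slow.
\item For some $\delta>0$ and both $i$, $F_i(x+\delta)^2=O(F_i(x))$ as $x\to-\infty$.
\item $f_1=f_2$, and either $\alpha\neq1/2$ or $a$ is not the median.
\end{enumerate}
\end{corollary}
\begin{proof}
We check Condition \ref{c:tail}. In case 1, a factor in one of the numerators is at most a constant times a term of the corresponding denominator. In case 2, use $2uv\leq u^2+v^2$. In case 3 we have $a\neq b_i$ for some $i$. With $\delta=|a-b_i|$, a factor in the $i$th numerator equals a term of the $i$th denominator.
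\end{proof}

\begin{remark}\normalfont
Case 1 covers Cauchy, Student and logistic densities for all $a$ and $\alpha$, and Laplace densities for all $a$ and all $\alpha<1/2$. None of these satisfies \eqref{eq:J}. Case 2 covers Gaussian densities, and more generally tails with $-\log F_i(x)\sim c_i|x|^{p_i}$, $p_i>0$. If $X_1,X_2$ are computed from larger sub-samples, the dominating test is also a test of the full sample, so inadmissibility carries over to that setting.
\end{remark}

We turn to admissible cases. The densities in the next theorem are bounded, continuous, positive, even and unimodal, and they satisfy \eqref{eq:J}.

\begin{theorem}\label{t:examples}
\begin{enumerate}
\item Let $x_1=1$ and $x_{n+1}=\exp(x_n^2)$. Let $f_2$ be standard normal and
\[
f_1(x)\propto\sum_{n\geq1}x_n^{-3}(x_n-|x|)_+.
\]
Then $\phi$ is admissible for every $a\in\R$ and every $\alpha\in(0,1)$.
\item Fix $\alpha\in(0,1)$ and $p>0$. Let
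\[
f_2(y)\propto\exp\{-\exp(|y|^p)\},\qquad f_1(x)\propto f_2\big((|x|-b_1)_+\big).
\]
Then $\phi$ is admissible if and only if $p>1$ and $a=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts $F_2$ has fast tails. By Theorem \ref{t:main}, it suffices to decide whether Condition \ref{c:tail} holds.

1. Fix $\delta>0$, put $s=b_1-a$, and take $\theta=a+x_n$ with $n$ large. Then
\[
F_1(\delta-x_n)\geq c\,\delta^2x_n^{-3},\qquad F_1(-x_n)\leq C\sum_{l>n}x_l^{-1}\leq Ce^{-x_n^2}\leq F_2(s-x_n).
\]
So the first ratio in Condition \ref{c:tail} is at least
\[
c\,\delta^2x_n^{-3}\,\frac{F_2(s+\delta-x_n)}{F_2(s-x_n)}\geq c\,\delta^2x_n^{-3}e^{\delta x_n/2}\longrightarrow\infty.
\]
By reflection, the second quantity in Condition \ref{c:tail} is infinite as well.

2. For $x<-|b_1|$, $F_1(x)$ is a constant multiple of $F_2(x+b_1)$. With $z=\theta-b_1$, the first ratio is therefore within constant factors of
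\[
\frac{F_2(a+\delta-z)F_2(\delta-z)}{F_2(a-z)+F_2(-z)}.
\]
If $a\neq0$, this is bounded for $\delta=|a|$.

Let $a=0$. Then the two quantities in Condition \ref{c:tail} coincide by symmetry. Put $U(z)=\exp(z^p)$. By l'H\^opital's rule $F_2(-z)\sim f_2(z)/U'(z)$, so $-\log F_2(-z)\sim U(z)$. The logarithm of the displayed ratio is thus
\[
(1+o(1))U(z)-(2+o(1))U(z-\delta).
\]
The quotient $U(z)/U(z-\delta)$ tends to $\infty$, $e^\delta$ or $1$ according as $p>1$, $p=1$ or $p<1$. Hence the ratio is unbounded for every $\delta$ if $p>1$, and it is bounded for $\delta<\log2$ if $p\leq1$.
\end{proof}

\begin{remark}\normalfont
Theorem \ref{t:examples} contradicts Theorem 3 of \cite{J}. That result rests on Theorem 1 of \cite{J}, whose proof infers that a nonzero positive functional is represented by a nonzero measure. This inference fails on a noncompact parameter space, where the functional may vanish on all compactly supported functions. In our examples, admissibility is indeed forced by alternatives which tend to infinity.
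\end{remark}

The last result of this section shows that Condition \ref{c:reg} cannot be dropped, even for log-concave densities with Lipschitz derivatives. It uses Huber's density \cite{H}.

\begin{theorem}\label{t:huber}
Let $b>0$ and $0<\kappa\leq\min\{b,1/(4b)\}$, and let
\[
f_1(x)\propto\frac1{\cosh\kappa x},\qquad
f_2(y)\propto\begin{cases}e^{-y^2/2},&|y|\leq b,\\ e^{b^2/2-b|y|},&|y|>b.\end{cases}
\]
For $a=0$ and $\alpha=\bar F_2(b)$, the test $\phi$ is admissible although Condition \ref{c:tail} holds. Every $\alpha\in(0,1/2)$ arises in this way.
\end{theorem}
\begin{proof}
All tails are slow, so Condition \ref{c:tail} holds. We have $b_1=-b_2=b$ and
\[
1/\alpha=2+be^{b^2/2}\int_{-b}^be^{-y^2/2}\,\rd y,
\]
which proves the last assertion.

The joint density has integrable weak derivatives up to order two. Hence every power function is twice continuously differentiable, and $\beta_\psi''(0)=\E_0(\psi Q)$ with
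\[
Q(x,y)=\frac{f_1''(x)}{f_1(x)}+2\frac{f_1'(x)f_2'(y)}{f_1(x)f_2(y)}+\frac{f_2''(y)}{f_2(y)}.
\]
Put $w=\tanh\kappa x$ and $Q_0=Q-b^2+\kappa^2$. Direct calculation gives
\[
Q_0=\begin{cases}2\kappa w\,(\kappa w+b\,{\rm sgn}\,y),&|y|>b,\\
2\kappa^2w^2+2\kappa wy+y^2-b^2-1,&|y|<b.\end{cases}
\]
The first expression has the sign of $xy$. The second is less than $4\kappa b-1\leq0$. So $Q_0>0$ on $R$ and $Q_0<0$ a.e.\ on $A$.

If $\psi$ dominates $\phi$, then $\beta_\psi-\beta_\phi$ is nonnegative and vanishes at zero. Therefore
\[
0\leq\beta_\psi''(0)-\beta_\phi''(0)=\E_0\{(\psi-\phi)Q_0\}=-\E_0\{|\psi-\phi|\,|Q_0|\}.
\]
This forces $\psi=\phi$ a.e., a contradiction.
\end{proof}

\section{Multi-dimensional spherical case}\label{s:multi}
Now let $X_1,X_2$ and $\theta$ belong to $\R^d$, $d\geq2$, and suppose that $f_i(x)=g_i(|x|)$. Let $\alpha<1/2$, and let $D>0$ be the $(1-\alpha)$th quantile of a coordinate of $X_2$ under $H$. Moran's test rejects on
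\[
R=\{(x,y):x\neq0,\ x\cdot y>D|x|\}
\]
and has size $\alpha$. Weights, modifications and gains are defined as before. In contrast with Theorem \ref{t:examples}, light tails cannot make this test admissible.

\begin{theorem}\label{t:multi}
Suppose that $g_1,g_2$ are positive, continuous and nonincreasing on $[0,\infty)$, and that $g_2$ is twice continuously differentiable near $D$. Then Moran's test is strictly dominated.
\end{theorem}
\begin{proof}
\textit{Step 1: exchange along the boundary.} For a unit vector $\omega$ and small $\delta$, let $\sigma^\pm_{\delta,\omega}$ be the multiple of $\rho_\delta(\cdot-(D\pm\delta)\omega)$ which is normalized for $f_2$. Then $\sigma^-_{\delta,\omega}$ vanishes outside $\{|y|<D\}$, and $\sigma^+_{\delta,\omega}$ vanishes outside $\{y\cdot\omega>D\}$. Put $q^\pm_{\delta,\omega}=\av{\sigma^\pm_{\delta,\omega}}_2$ and $q_\omega(\theta)=f_2(D\omega-\theta)/g_2(D)$. A bar denotes the uniform average over $\omega$.

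The functions $q^\pm_{\delta,\omega}$ are uniformly bounded. As $\delta\downarrow0$ they converge to $q_\omega$ uniformly on bounded sets and in $C^2$ near the origin, in both cases uniformly in $\omega$. Hence $|q^\pm_{\delta,\omega}(\theta)-1|\leq L|\theta|$ for some $L\geq1$. The averages $\bar q^\pm_\delta$ and $\bar q$ are radial and equal one at the origin. So, for every $T$,
\begin{equation}\label{eq:qbar}
\sup_{0<|\theta|\leq T}|\bar q^\pm_\delta(\theta)-\bar q(\theta)|/|\theta|^2\longrightarrow0.
\end{equation}

Let $k$ be the normalized multiple of $f_1(0)-f_1$. By \eqref{eq:L2}, $\av k_1\geq1+2\eta m$ for some $\eta>0$. Apply Lemma \ref{l:mode} to $f_1$, with $I$ a large ball centered at zero, and normalize the resulting radial weight $\chi$. Then
\[
h_\delta(x,y)=k(x)\bar\sigma^-_\delta(y)-\one_{\{x\neq0\}}\chi(x)\sigma^+_{\delta,x/|x|}(y)
\]
is a modification, and its gain $G_\delta$ vanishes at zero. By \eqref{eq:mode} with $z(x)=q^+_{\delta,x/|x|}(\theta)$,
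\[
G_\delta\geq(1+2\eta m)\bar q^-_\delta-(1+\eta m)\bar q^+_\delta.
\]
Put $S=\eta m\bar q$. By \eqref{eq:qbar}, for every $T$ and all sufficiently small $\delta$,
\begin{equation}\label{eq:local}
G_\delta(\theta)\geq\tfrac34S(\theta)\qquad(|\theta|\leq T).
\end{equation}

Fix a smooth compactly supported weight $w$ on the open set $R$, invariant under simultaneous orthogonal transformations of $x$ and $y$, with $\E_0w=1$. Choose $N$ so that $w$ and the negative parts of the $h_\delta$ vanish unless $|x|,|y|\leq N$. For $|\theta|>N$, let $\nu(\theta)=g_1(|\theta|-N)g_2(|\theta|-N)$. By monotonicity of the $g_i$,
\begin{equation}\label{eq:cost}
G_\delta(\theta)\geq-C_0\nu(\theta),\qquad\E_\theta w\leq C_0\nu(\theta),
\end{equation}
with $C_0$ independent of $\delta$.

\textit{Step 2: distant alternatives.} Let
\[
B=\{(x,y):(x-s)\cdot(y-s)<0\text{ for all }|s|\leq1\}.
\]
The function $\int\rho(s)\one_B(x+s,y+s)\,\rd s$ vanishes unless $x\cdot y<0$, so it is a modification. Its gain $J(\theta)=\int\rho(s)P_{\theta+s}(B)\,\rd s$ is smooth and radial.

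Write $\theta=te$ with $t>0$ and $|e|=1$, and choose a unit vector $e'\perp e$. This is where $d\geq2$ is used. The points $v_\pm=0.5e\pm0.6e'$ satisfy $v_+\cdot v_-=-0.11$ and $|v_\pm|=|v_\pm-e|<0.8$. For large $t$, the product of the balls of radius $t/100$ about $tv_+$ and $tv_-$ therefore lies in $B$. Both balls lie within distance $0.9t$ of $\theta+s$ for all $|s|\leq1$. Hence, for large $t$,
\[
J(\theta)\geq c\,t^{2d}g_1(0.9t)g_2(0.9t)\geq c\,t^{2d}\nu(\theta).
\]
So the gain $Z(\theta)=J(\theta)-J(0)\E_\theta w$ satisfies $Z/\nu\to\infty$ as $|\theta|\to\infty$. It is smooth and radial and it vanishes at zero, so $Z=O(|\theta|^2)$ on bounded sets.

\textit{Step 3: conclusion.} By Step 2, we can choose $\epsilon>0$ with $\epsilon Z\geq-S/2$ everywhere. Next choose $T>N$ with $\epsilon Z>C_0\nu$ for $|\theta|\geq T$. Finally choose $\delta$ so that \eqref{eq:local} holds. By \eqref{eq:local} and \eqref{eq:cost}, the gain $G_\delta+\epsilon Z$ is positive at every $\theta\neq0$, and it vanishes at zero.
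\end{proof}

\begin{remark}\normalfont
Theorem \ref{t:multi} contains the Gaussian case for arbitrary sub-sample sizes, with a proof which does not use Theorem 1 of \cite{J}. It also covers spherical Student and Cauchy observations and their sub-sample means.
\end{remark}

\section{Discussion}\label{s:disc}
For regular densities on the line, the only obstacle to improving Moran's test comes from distant alternatives. With monotone tails, the obstacle is present exactly when giving up any square at either corner of the rejection zone increases the type II error by an unbounded factor. This depends on $f_1$ and $f_2$ jointly, which is why the light-tail condition \eqref{eq:J} on $f_2$ alone is not enough.

Theorem \ref{t:main} does not decide the case in which all four tails are slow and Condition \ref{c:reg}(b) fails. Theorem \ref{t:huber} shows that local alternatives can then make the test admissible, so a criterion for that case must involve more than the tails. In dimension $d\geq2$, densities which are not spherically symmetric remain open.

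The tests constructed here are randomized, their advantage may be small, and we do not claim that they are admissible. It would be useful to know how large a uniform improvement is possible in specific models such as the Cauchy or the logistic.

\end{document}
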